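\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[compact]{titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rew}{\operatorname{Rew}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Aall}{\alpha_n^{\mathrm{all}}}
\newcommand{\Arank}{\alpha_n^{\mathrm{rank}}}
\newcommand{\Atop}{\alpha_n^{\mathrm{top}}}

\title{Structural Suboptimality of Rank-Based Rules\\
in I.I.D.\ Prophet Inequalities from Samples}
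\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when ranks suffice in the prophet inequality with an unknown
distribution. A rule receives $\beta n$ samples and then selects up to $K$ of $n$
i.i.d.\ values online. Rank-based rules are known to be asymptotically optimal when
$K=1$ and $\beta\le 1/(e-1)$. We prove that this is the only such case. For every
other pair $(K,\beta)$, a scale-invariant rule exceeds the worst-case guarantee of
every rank-based rule by a margin independent of $n$. For $K=1$ this strictly improves
the best known guarantee at every $\beta>1/(e-1)$, including the constant
$0.671\ldots$ for $n$ samples. It also excludes the two classes of algorithms that had
been proposed for closing the gap. The proof combines the minimax theorem with an
exchange argument at near ties, which independent draws cannot avoid. The margin we
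obtain is very small, and we do not identify the optimal ratio.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a prophet inequality, an online rule selects values as they arrive and is compared
with the best selection in hindsight. For one selection from a known i.i.d.\ sequence,
the optimal ratio is about $0.745$~\citep{Hill1982,CFHOV2021}. When the distribution
is unknown and only $\beta n$ samples are given, no scale of measurement is
distinguished. It is then natural to use rules that are unaffected by increasing
transformations of the values.

For one selection, \citet{CDFS2022} proved the upper bound $(1+\beta)/e$ for
$\beta\le 1/(e-1)$, and $\beta\ln(1+1/\beta)$ for larger $\beta$. \citet{CDFSZ2021}
matched the first bound. They asked which kinds of algorithm could close the remaining
gap, and suggested two: rules that skip an initial segment, and rules whose thresholds
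are order statistics of random subsets. Both kinds use only ranks. So do the rules
behind the successive guarantees $0.632$, $0.635$, $0.648$ and $0.671$ at
$\beta=1$~\citep{CDFS2022,CCES2020,CDFSZ2021,CCES2024}, and those of
\citet{Kaplan2020} and \citet{Rubinstein2020}. To our knowledge the rank-based rules of
\citet{CCES2024} give the best available guarantees for $\beta>1/(e-1)$. We show that
no rank-based rule is optimal anywhere in this range. With two or more selections,
none is optimal for any $\beta\ge0$.

\citet{Kim2025} observes that an operator invariant under
increasing transformations factors through a finite rank representation, and therefore
cannot respond to gaps between values. Here the factorization reduces invariant rules to
rank-based ones, whose reward is a linear form in the expected order statistics (\S\ref{sec:setup}). We
bound the weight of near ties from below (Proposition~\ref{prop:ties}) and convert them
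into a gain that is again a linear form (Proposition~\ref{prop:exchange}). The gain
disappears when the values are essentially a constant plus a rare outlier, but these
instances are not the hardest ones for rank-based rules (Proposition~\ref{prop:top}).
A minimax argument yields the separation (Theorem~\ref{thm:separation}) and the
classification (Theorem~\ref{thm:classification}).

When the objective itself depends only on ranks, Ramsey-type reductions show that
numerical values do not help~\citep{Moran1985,Gravin2023}. The upper bounds of
\citet{CDFS2022} rest on such a reduction. The closest separation we know is due to
\citet{Chan2015}. For two selections from an adversarial list in random order, they
obtain $0.492$ using values, against an optimum of about $0.488$ using ranks. That does
not decide the i.i.d.\ question, since their upper bound for rank-based rules concerns
a larger class of instances.

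Several of our tools have precedents. \citet{Fu2015} improve on the second-price
auction by mixing in a rule that tests a ratio of bids. Random subsets of past
observations are used by \citet{CDFS2022}, and minimax arguments by \citet{CDFSZ2021}
and \citet{Cristi2024}. The best-choice calculations below are
classical~\citep{Gilbert1966}, and Proposition~\ref{prop:ties} rests on a Hardy-type
inequality for homogeneous kernels~\citep{Hardy1952}. The main new step is
Proposition~\ref{prop:exchange}. It applies without knowledge of the optimal
rank-based rule or of its value.

\section{Setup}
\label{sec:setup}
\paragraph{Selection problem.}
Fix an integer $K\ge1$ and a real $\beta\ge0$. For $n\ge K$ put
\[
  k:=\lfloor\beta n\rfloor,\qquad m:=k+n,\qquad p:=\frac{\beta}{1+\beta},\qquad q:=1-p.
\]
Let $X_1,\ldots,X_m$ be i.i.d.\ with a law $F$ on $[0,\infty)$ of finite positive mean.
A \emph{rule} $T$ sees these values in order and may use private coins. It knows
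$k,n,K$ but not $F$. The first $k$ values are samples. The rule has $K$ \emph{units},
and may spend one to accept any later value on its arrival. Let $\Rew(T)$ be the
expected sum of the accepted values, and let $\OPT$ be the expected sum of the $K$
largest of $X_{k+1},\ldots,X_m$. The \emph{guarantee} of $T$ is $\inf_F\Rew(T)/\OPT$,
and $\Aall$ is its supremum over all rules. Limits are taken as $n\to\infty$ with
$K,\beta$ fixed. Constants, and the meaning of ``large $n$'', never depend on $F$.

\paragraph{Rank representation.}
We break ties by attaching independent uniform labels to the values. Let
$Z_i=(Z_{i,1},\ldots,Z_{i,i})$ list the first $i$ labelled values in decreasing order.
The \emph{relative rank} $R_i$ is the place of $X_i$ in $Z_i$, and $X_i$ is a
\emph{record} if $R_i=1$. By exchangeability the $R_i$ are independent, $R_i$ is
uniform on $\{1,\ldots,i\}$, and
\begin{equation}
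  (R_1,\ldots,R_i)\ \text{ is independent of }\ (Z_i,X_{i+1},\ldots,X_m),
  \label{eq:indep}
\end{equation}
labels included. For $0<u<u'\le1$, the number of records at positions in $(um,u'm]$
converges to a Poisson variable of mean $\ln(u'/u)$. Write
\[
  Y_r:=Z_{m,r},\qquad y_r:=\E Y_r,\qquad \Delta_r:=y_r-y_{r+1}.
\]
We say that $Y_r$ has \emph{overall rank} $r$.

\paragraph{Invariance.}
The first notion below is condition (C1) of \citet{Kim2025}, applied to online
decisions.

\begin{definition}[Invariant and rank-based rules]
A rule is \emph{monotone-invariant} if, for every outcome of its coins, its decisions
are unchanged when one strictly increasing map of $[0,\infty)$ into itself is applied
to all values. It is \emph{scale-invariant} if this holds for the maps $x\mapsto cx$
with $c>0$. It is \emph{rank-based} if its decision at position $i$ depends only on
$R_1,\ldots,R_i$ and independent coins.
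\end{definition}

Let $\Arank$ be the supremum of the guarantees of rank-based rules. It is also the
supremum over monotone-invariant rules (Lemma~\ref{lem:factor}). If a rank-based rule
$T$ accepts the value of overall rank $r$ with probability $P_r$, then
\eqref{eq:indep} gives
\begin{equation}
  \Rew(T)=\sum_r P_r\,y_r,\qquad \OPT=\sum_r w_r\,y_r.
  \label{eq:linear}
\end{equation}
Here $w_r$ is the probability that overall rank $r$ is selected in hindsight. Neither
$P_r$ nor $w_r$ depends on $F$. We have $w_1=n/m$. Also $w_2\to pq$ if $K=1$, and
$w_2=w_1$ if $K\ge2$.

\paragraph{Threshold rules.}
A \emph{threshold rule} is a deterministic rank-based rule for which there are integers
$0\le h_{k+1}\le\cdots\le h_m$ such that, whenever exactly one unit remains, it accepts
$X_i$ if and only if $R_i\le h_i$. Let $\sigma_i$ be the probability that exactly one
unit remains when $X_i$ arrives. For each $F$, some threshold rule is best among
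rank-based rules (Lemma~\ref{lem:best}).

\begin{definition}[Plateau]
Let $1\le j<J$ and $0<\tau<1$. A threshold rule has a \emph{$(J,\tau)$-plateau at level
$j$} if there are integers $s\ge\max(k,m/2)$ and $d\ge\tau m$ with $s+2d\le m$ such that
\[
  h_i=j\quad\text{and}\quad\sigma_i\ge\tau\qquad\text{for all } s<i\le s+2d.
\]
\end{definition}

\section{Structural Suboptimality}
\label{sec:subopt}
Along a plateau, a threshold rule treats ranks $j$ and $j+1$ differently even when the
two values are almost equal. We measure their closeness by
\begin{equation}
  g_A(x,x'):=\frac1A\sum_{\ell=1}^A\Bigl(\frac{x'}{x}\Bigr)^{\ell}\in[0,1],
  \qquad x\ge x'\ge0,
\end{equation}
where $A$ is a positive integer and $0/0:=0$. Summing the geometric series shows that
the cost of confusing the two values is small:
\begin{equation}
  (x-x')\,g_A(x,x')\le x/A.
  \label{eq:cost}
\end{equation}
The expected closeness is larger by a logarithmic factor, whatever the law $F$.

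\begin{proposition}
\label{prop:ties}
Let $H_A:=\sum_{\ell=1}^A 1/(2\ell+1)$. For every $F$ and $1\le j\le m-2$,
\begin{equation}
  \E\bigl[g_A(Y_j,Y_{j+1})\,(Y_{j+1}-Y_{j+2})\bigr]\ge\frac{H_A}{A}\,\Delta_{j+1}.
  \label{eq:ties}
\end{equation}
\end{proposition}

\begin{proof}
Let $W,W'$ be i.i.d., nonnegative and integrable, with minimum $W_-$ and maximum $W_+$.
We claim that
\begin{equation}
  \E\bigl[W_-(W_-/W_+)^\ell\bigr]\ge\frac{\E W_-}{2\ell+1}.
  \label{eq:hardy}
\end{equation}
Put $c=\ell+\frac12$ and $\phi(t)=e^{-c|t|}-e^{-|t|/2}/(2c)$. The left side minus the
right side is $\E[\sqrt{WW'}\,\phi(\ln W-\ln W');\,WW'>0]$. The Fourier transform of
$\phi$ is
\[
  \hat\phi(\omega)=\frac{2c}{c^2+\omega^2}-\frac{1}{2c\,(\frac14+\omega^2)}
  =\frac{(4c^2-1)\,\omega^2}{2c\,(c^2+\omega^2)(\frac14+\omega^2)}\ge0.
\]
By Fourier inversion, the difference equals
$\frac1{2\pi}\int\hat\phi(\omega)\,|\E[W^{1/2+\mathrm{i}\omega};\,W>0]|^2\,d\omega\ge0$.
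This proves \eqref{eq:hardy}.

Represent the values as quantiles of independent uniform variables, and condition on
all the uniform order statistics except the $j$th and $(j+1)$th largest. Those two are
then distributed as a sorted i.i.d.\ pair. Hence so are $W_+=Y_j-Y_{j+2}$ and
$W_-=Y_{j+1}-Y_{j+2}$. Moreover $Y_{j+1}/Y_j\ge W_-/W_+$. Apply \eqref{eq:hardy}
conditionally and average over $\ell=1,\ldots,A$.
\end{proof}

We now modify a threshold rule at near ties. It will sometimes pass rank $j$ early in a
plateau, and sometimes accept rank $j+1$ later. An early pass keeps the last unit
available for longer than a late acceptance removes it. The rule can therefore afford
more late acceptances than early passes.

\begin{proposition}
\label{prop:exchange}
For all $J,\tau$ and $\xi>0$ there is $\delta>0$ such that the following holds for
large $n$. If a threshold rule $T$ has a $(J,\tau)$-plateau at level $j$, then there are
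a scale-invariant rule $T'$ and a number $\kappa\ge\delta$ such that, for every $F$,
\begin{equation}
  \Rew(T')\ge\Rew(T)+\kappa\Bigl(\frac{4\Delta_{j+1}}{\xi}-3y_1\Bigr).
  \label{eq:exchange}
\end{equation}
\end{proposition}

\begin{proof}
Since $H_A\to\infty$, we can fix $A$ with $\tau3^{-J}H_A\ge4/\xi$. Pair each position
$a\in\{s+1,\ldots,s+d\}$ with $b=a+d$. For such a pair write
\[
  x:=Z_{a,j},\qquad x':=Z_{a,j+1},\qquad g:=g_A(x,x'),\qquad
  G:=\{R_i>j\text{ for all }a<i\le b\},
\]
and put $\hat g:=\E[g\one_G\mid Z_b]$. This is the average of $g\one_G$ over the $b!$
orderings of the first $b$ values. It is scale-invariant and can be computed at
position $b$ without knowing $F$.

\smallskip\noindent\emph{The deviations.}
Each deviation applies only if exactly one unit remains.
\begin{itemize}
\item At $a$: if $R_a=j$, pass with probability $\dfrac{\tau a}{2m\sigma_a}\,g$.
\item At $b$: if $R_b=j+1$, accept with probability
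      $\dfrac{(1+\tau)\tau b}{2m\sigma_b}\,\hat g$.
\end{itemize}
Both numbers lie in $[0,1]$, because $\sigma_a,\sigma_b\ge\tau$.

Let $V_i$ be the first $X_l$ with $l>i$ and $R_l\le h_l$, or $0$ if there is none. It
is a function of $Z_i$ and the later labelled values. By \eqref{eq:indep}, the deviation
at $a$, used alone, changes the reward of $T$ by $\frac{\tau}{2m}\E[g(V_a-x)]$. The
deviation at $b$, used alone, changes it by
\[
  \frac{(1+\tau)\tau}{2m}\,\E\bigl[\hat g\,(Z_{b,j+1}-V_b)\bigr]
  =\frac{(1+\tau)\tau}{2m}\,\E\bigl[g\,(Z_{b,j+1}-V_b);\,G\bigr].
\]
Write the sum of these two changes as $\frac{\tau}{2m}B_a$. On $G$ we have $V_b=V_a$,
and always $Z_{b,j+1}\ge x'=x-(x-x')$. Therefore
\begin{equation}
  B_a\ge\E[g(V_a-x);\,G^c]+\tau\,\E[g(x-V_a);\,G]-2\,\E[g(x-x')].
  \label{eq:B}
\end{equation}

\smallskip\noindent\emph{Values above $x$.}
Condition on the first $a$ labelled values, which determine $x$ and $g$. Let $S$ be the
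first position after $a$ whose value exceeds $x$ in the tie-broken order, with
$S=\infty$ if there is none. The top $j$ values do not change before $S$, so
$G=\{S>b\}$. If $S\le m$, then $R_S\le j\le h_S$, so $V_a$ is taken at $S$ or earlier.
Thus $(V_a-x)^+\le(X_S-x)\one_{\{S\le m\}}$, and $V_a=X_S$ on $G^c$.

Let $e_i$ be the conditional expectation of $(X_i-x)\one_{\{S=i\}}$. The later values
are i.i.d., so $e_{a+1},\ldots,e_m$ is a nonnegative, nonincreasing geometric sequence.
Since $d\ge\tau m$,
\[
  \sum_{a<i\le b}e_i\ \ge\ d\,e_b\ \ge\ \tau\sum_{b<i\le m}e_i.
\]
Multiplying by $g$ and taking expectations gives
$\E[g(V_a-x);G^c]\ge\tau\E[g(V_a-x)^+;G]$. Also $(x-V_a)^+=0$ on $G^c$. So
\eqref{eq:B} and \eqref{eq:cost} imply
\begin{equation}
  B_a\ge\tau\,\E[g\,(x-V_a)^+]-\frac{2y_1}{A}.
  \label{eq:B2}
\end{equation}

\smallskip\noindent\emph{Values below $x$.}
Consider the event that overall ranks $1,\ldots,j+1$ all occur among the first $a$
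positions. It is independent of $(Y_r)_r$. Since $a>m/2$ and $j+1\le J$, its
probability is at least $3^{-J}$ for large $n$. On this event $x=Y_j$, $x'=Y_{j+1}$ and
$V_a\le Y_{j+2}$. By Proposition~\ref{prop:ties} and \eqref{eq:B2},
\begin{equation}
  B_a\ge\frac1A\bigl(\tau3^{-J}H_A\Delta_{j+1}-2y_1\bigr)
  \ge\frac1A\Bigl(\frac{4\Delta_{j+1}}{\xi}-2y_1\Bigr).
  \label{eq:B3}
\end{equation}

\smallskip\noindent\emph{Combining the deviations.}
Declare each position of the plateau \emph{active}, independently, with probability
$\lambda:=\tau d/(12mA)$. Let $T'$ follow $T$, but apply the deviations at all active
positions. Let $T^{(i)}$ use the same coins and apply only the deviation at $i$, if $i$
is active. All these rules differ from $T$ only in the use of the last unit.

Let $N$ count the active positions with $R_i\in\{j,j+1\}$. If $N\le1$, the realized
gain of $T'$ over $T$ equals the sum of the realized gains of the $T^{(i)}$. If $N\ge2$,
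these two quantities differ by at most $(N+1)Y_1\le3\binom N2Y_1$. The variable $N$ is
independent of $Y_1$. It is a sum of $2d\le m/2$ independent indicators, each of mean at
most $4\lambda/m$, so $\E\binom N2\le2\lambda^2$. By \eqref{eq:B3},
\[
  \Rew(T')-\Rew(T)
  \ge\frac{\lambda\tau d}{2mA}\Bigl(\frac{4\Delta_{j+1}}{\xi}-2y_1\Bigr)-6\lambda^2y_1
  =6\lambda^2\Bigl(\frac{4\Delta_{j+1}}{\xi}-3y_1\Bigr).
\]
Take $\kappa=6\lambda^2$ and $\delta=6\bigl(\tau^2/(12A)\bigr)^2$.
\end{proof}

\begin{remark}
Although $T'$ is gap-sensitive, the right side of \eqref{eq:exchange} is linear in
$(y_r)_r$. It can therefore enter a minimax argument on the same footing as the rewards
in \eqref{eq:linear}.
\end{remark}

The correction in \eqref{eq:exchange} is negative when a rare outlier carries almost
all of the expectation. We next show that there is room to spare on such instances. Let
$P^*$ be the maximum of $P_1$ over rank-based rules, and put $\Atop:=P^*/w_1\le1$.

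\begin{proposition}
\label{prop:top}
If $K\ge2$ or $\beta>1/(e-1)$, then $\liminf_n(\Atop-\Arank)>0$.
\end{proposition}

\begin{proof}
Suppose instead that, along a subsequence, rank-based rules $T$ have guarantee at least
$\Atop-o(1)$. For the Bernoulli law of mean $\varepsilon/m$ we have
$y_r=\Prob(\mathrm{Bin}(m,\varepsilon/m)\ge r)$. Letting $\varepsilon\to0$ in
\eqref{eq:linear} at fixed $n$ shows that the guarantee is at most $P_1/w_1$. Hence
$P_1=P^*-o(1)$. We will deduce that, for some constant $c>0$,
\begin{equation}
  P_2\le\Atop w_2-c+o(1).
  \label{eq:second}
\end{equation}
This suffices. Indeed, \eqref{eq:linear} and the guarantee then give
$0\le-cy_2+Ky_3+o(1)$ for these Bernoulli laws. As $n\to\infty$ with $\varepsilon$
fixed, $y_2$ and $y_3$ tend to Poisson tails of orders $\varepsilon^2$ and
$\varepsilon^3$. For small $\varepsilon$ this is a contradiction.

\smallskip\noindent\emph{The case $K\ge2$.}
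Fix $0<\tau<1/2$, and let $\pi$ be the probability that $T$ accepts a non-record by
position $(1-\tau)m$. Consider a rule that imitates $T$ but declines the first such
non-record. It spends the saved unit on the first record after $(1-\tau)m$ that $T$
passes. Once a unit has been saved, such a record exists whenever at least $K$ records
occur after $(1-\tau)m$. A record at position $i$ has overall rank $1$ with conditional
probability $i/m$. Therefore
\[
  P^*\ge P_1+\tfrac12\,\pi\;\Prob\bigl(\text{at least $K$ records after }(1-\tau)m\bigr),
\]
and $\pi\to0$. Overall rank $2$ arrives after $(1-\tau)m$ with probability $\tau+o(1)$,
and $\tau$ is arbitrary. So non-records contribute $o(1)$ to $P_2$.

Let $f_i$ be the probability that $T$ accepts a record at $i$, so that
$\sum_if_i\le K$. Then
\[
  P_1=\sum_i f_i\frac im,\qquad P_2=\sum_i f_i\,\frac im\,\frac{m-i}{m-1}+o(1).
\]
By Cauchy--Schwarz, $P_1-P_2=\sum_if_i(i/m)^2+o(1)\ge P_1^2/K+o(1)$. Accepting the first
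record after $(1+p)m/2$ shows that $P^*$ is bounded away from $0$. Since
$\Atop w_2=P^*$, we obtain \eqref{eq:second}.

\smallskip\noindent\emph{The case $K=1$ and $p>1/e$.}
Put $z_i=\frac im\sum_{l=i}^{m-1}\frac1l$ for $k\le i\le m$. Then $z_m=0$ and
$z_{i-1}=\frac1m+(1-\frac1i)z_i$. Let $\sigma_i$ be the probability that $T$ still holds
its unit on reaching $i$. Let $f_i^-$ be the probability that it holds the unit and
passes a record at $i$, and $f_i^+$ the probability that it accepts a non-record at $i$.
We have
\[
  \sigma_{i+1}=\Bigl(1-\frac1i\Bigr)\sigma_i+f_i^--f_i^+,\qquad
  P_1=\sum_{i>k}\frac im\Bigl(\frac{\sigma_i}{i}-f_i^-\Bigr).
\]
Summing $\sigma_iz_{i-1}-\sigma_{i+1}z_i$ over $k<i\le m$ gives
\[
  z_k-P_1=\sum_{i>k}f_i^-\Bigl(\frac im-z_i\Bigr)+\sum_{i>k}f_i^+z_i.
\]
Uniformly in $i$, $z_i=\frac im\ln\frac mi+o(1)$. Thus $\frac im-z_i\ge p(1+\ln p)-o(1)$,
which is positive for large $n$. The identity holds for every rank-based rule, so
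$P^*=z_k\to p\ln(1/p)$. For $T$ it gives $\sum_if_i^-\to0$, and
$\sum_{i\le(1-\tau)m}f_i^+\to0$ for every $\tau>0$.

With probability tending to $1$, then, $T$ agrees up to position $(1-\tau)m$ with the
rule that accepts the first record after $k$. As $\tau$ is arbitrary, both rules have
the same limit of $P_2$, namely
\[
  \lim_n\sum_{i>k}\frac1m\,\frac{k}{i-1}\,\frac{m-i}{m-1}=p\ln(1/p)-pq.
\]
Since $\Atop w_2\to p^2\ln(1/p)$, \eqref{eq:second} holds with $c=pq(1+\ln p)>0$.
\end{proof}

\begin{theorem}[Structural suboptimality]
\label{thm:separation}
Suppose that $K\ge2$ or $\beta>1/(e-1)$. There is $\delta=\delta(K,\beta)>0$ such that,
for all large $n$, some scale-invariant rule has guarantee at least $\Arank+\delta$.
\end{theorem}

\begin{proof}
Let $\mathcal Y$ be the set of vectors $y=(y_r)_r$ arising from laws $F$ with $y_1=1$.
Each $y_r$ is linear in the quantile function of $F$, so $\mathcal Y$ is convex. Call a
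linear form $L$ \emph{achievable} if a single scale-invariant rule has reward at least
$L(y)$ for every $F$. We will find a constant $\delta_0>0$ and, for each large $n$, a
finite family of achievable forms such that
\begin{equation}
  \max_L\bigl(L(y)-\Arank\,\OPT(y)\bigr)\ge\delta_0\qquad\text{for all }y\in\mathcal Y.
  \label{eq:minimax}
\end{equation}
By the minimax theorem, one convex combination of the forms then satisfies this
inequality on all of $\mathcal Y$. By homogeneity, the corresponding mixture of rules
has reward at least $\Arank\OPT+\delta_0y_1$ for every $F$. Since $\OPT\le Ky_1$, the
theorem follows with $\delta=\delta_0/K$.

By Proposition~\ref{prop:top}, we can fix $0<\eta<1$ with
$w_1(\Atop-\Arank)\ge(K+2)\eta$ for large $n$. Some rule attaining $P^*$ accepts only
records. Lemma~\ref{lem:fallback} turns it into a rank-based rule $T_0$ such that, for
some constant $M\ge3$,
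\[
  \Rew(T_0)\ge w_1\Atop(1-y_M)+Ky_M-\eta\qquad\text{on }\mathcal Y.
\]
Now fix a law $F$ with $y\in\mathcal Y$.

\smallskip\noindent\emph{Case 1: $y_2-y_M\le\eta$.}
Here $\OPT\le w_1(1-y_2)+Ky_2\le w_1(1-y_M)+Ky_M+K\eta$. Since
$K(1-\Arank)\ge w_1(\Atop-\Arank)$,
\[
  \Rew(T_0)-\Arank\OPT
  \ge(1-y_M)\,w_1(\Atop-\Arank)+y_M\,K(1-\Arank)-(K+1)\eta\ge\eta.
\]

\smallskip\noindent\emph{Case 2: $y_2-y_M>\eta$.}
Let $T$ be the optimal threshold rule for $F$ from Lemma~\ref{lem:best}, whose notation
we use. Then $\Rew(T)\ge\Arank\OPT$. We show that $T$ has a plateau with parameters
independent of $F$ and $n$. Put
\[
  u_1=1-q/2,\qquad u_2=1-q/3,\qquad u_3=1-q/4,\qquad\theta=\tfrac12u_3\ln(1/u_3).
\]
Note that $u_1\ge1/2$ and $u_1>p$.

For large $n$, accepting the first record after $u_3m$ selects overall rank $1$ with
probability at least $\theta$. Apply Lemma~\ref{lem:fallback} to this rule, with one
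unit and error $\theta\eta/2$. We obtain a constant $J\ge M$ such that
\[
  v_i^1\ge\theta(1-y_J)+y_J-\theta\eta/2\ge y_J+\theta\eta/2
  \qquad\text{for }k<i\le u_3m,
\]
where we used $1-y_J\ge y_2-y_M>\eta$. Since $\mu_{i,J}\le y_J$ for $i\ge J$, this gives
$h_i<J$ for $k<i\le u_3m$. Also $\mu_{i,1}\le y_J+Ji/m$, because one of the top $J$
values occurs among the first $i$ with probability at most $Ji/m$. Hence $h_i=0$
whenever $k<i\le\nu m$, where $\nu:=\theta\eta/(4J)$.

After position $u_1m$ the rule accepts every record while it has a unit, so $h_i\ge1$
there. The thresholds are nondecreasing. For large $n$, the interval $(u_2m,u_3m]$
therefore contains $2\lceil qm/(30J)\rceil$ consecutive positions on which $h_i$ takes
one value $j$, with $1\le j<J$.

If there are at least $K-1$ records in $(u_1m,u_2m]$, the rule has made $K-1$
acceptances by position $u_2m$. Relative ranks after the $(K-1)$th acceptance are
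independent of those up to it. Hence, for $u_2m<i\le u_3m$,
\[
  \sigma_i\ge\Prob\bigl(\text{at least $K-1$ records in }(u_1m,u_2m]\bigr)
  \prod_{\nu m<l\le m}\Bigl(1-\frac Jl\Bigr).
\]
The first factor has a positive limit, and the product tends to $\nu^J$. Thus $T$ has a
$(J,\tau)$-plateau at level $j$, for a constant $\tau>0$.

Finally, $\Delta_r\ge\eta/M$ for some $2\le r<M$. By Lemma~\ref{lem:gaps},
$\Delta_{j+1}\ge\xi:=(\eta/(4M))^{2^J}$. Apply Proposition~\ref{prop:exchange} with
$J,\tau,\xi$, and let $\delta_1$ be its constant. The right side of \eqref{eq:exchange}
is an achievable form, and its value at $y$ is at least $\Arank\OPT+\delta_1$.

For each $n$ there are finitely many threshold rules and plateaus. The forms arising in
Case~2, together with $\Rew(T_0)$, give \eqref{eq:minimax} with
$\delta_0=\min(\eta,\delta_1)$.
\end{proof}

\section{The Rank-Optimal Regime}
\label{sec:regime}
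\begin{theorem}[Classification]
\label{thm:classification}
Let $K\ge1$ and $\beta\ge0$. Then $\Aall-\Arank\to0$ if and only if $K=1$ and
$\beta\le1/(e-1)$. In every other case $\liminf_n(\Aall-\Arank)>0$.
\end{theorem}

\begin{proof}
Let $K=1$ and $\beta\le1/(e-1)$. \citet{CDFS2022} prove that
$\limsup_n\Aall\le(1+\beta)/e$. \citet{CDFSZ2021} give rank-based rules with guarantee
$(1+\beta)/e-o(1)$. Hence the difference tends to $0$. All other cases are covered by
Theorem~\ref{thm:separation}.
\end{proof}

In particular, for $K=1$ and each $\beta>1/(e-1)$, the optimal ratio is strictly larger
than the guarantee of \citet{CCES2024}. Neither class of algorithms suggested by
\citet{CDFSZ2021} can attain it, nor can any combination of the two. For $K\ge2$,
numerical values help even without samples, whereas for $K=1$ and $\beta=0$ the
classical secretary rule is asymptotically optimal.

\section{Discussion}
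\label{sec:discussion}
Monotone invariance costs nothing asymptotically for one selection with at most
$n/(e-1)$ samples. For all other fixed $K$ and $\beta$ it has a cost bounded away from
zero. Little numerical information is needed to see this cost. Each improved rule in
the mixture reads only ratios of observed values, and only when deciding how to spend
its last unit.

The constants in the proof are very poor. At $K=\beta=1$ the improvement over
$0.671\ldots$ is strict, but we claim no larger decimal value, and the optimal ratio
remains undetermined. Proposition~\ref{prop:ties} also needs the i.i.d.\ assumption,
since a fixed list may contain no near ties. Our argument therefore does not decide
whether the same classification holds for adversarial values in random order with a
random sample.

\appendix
\section{Proofs}
\label{app:proofs}
The first lemma adapts the factorization argument of \citet{Kim2025}. The second is the
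standard backward induction for rank-based stopping problems.

\begin{lemma}
\label{lem:factor}
The supremum of the guarantees of monotone-invariant rules is $\Arank$.
\end{lemma}

\begin{proof}
A rank-based rule is monotone-invariant once the labels are counted among its coins.
Conversely, take two positive tie-free vectors with the same ordering. A piecewise
linear increasing bijection of $[0,\infty)$ carries one to the other. So a
monotone-invariant rule acts as one fixed rank-based rule under every atomless $F$.
Adding independent uniform noise from $[0,\varepsilon]$ to the values makes any law
atomless, and changes each $y_r$ by at most $\varepsilon$. By \eqref{eq:linear}, the
guarantee of a rank-based rule over atomless laws equals its guarantee over all laws.
It is therefore at most $\Arank$.
\end{proof}

\begin{lemma}
\label{lem:best}
Fix $F$ and put $\mu_{i,r}:=\E Z_{i,r}$. Let $v_i^t$ be the largest reward that a
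rank-based rule with $t$ units can collect from the positions after $i$. Some threshold
rule maximizes the reward among rank-based rules and has thresholds
\[
  h_i=\#\{r\le i:\mu_{i,r}\ge v_i^1\}.
\]
While it has a unit, this rule accepts every record at a position $i>\max(k,m/2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:indep}, $\E[X_i\mid R_1,\ldots,R_i]=\mu_{i,R_i}$, and these variables are
independent. By backward induction it is optimal, with $t\ge1$ units left, to accept
$X_i$ exactly when $\mu_{i,R_i}\ge v_i^t-v_i^{t-1}$. The numbers $\mu_{i,r}$ are
nonincreasing in $r$ and nondecreasing in $i$, while $v_i^1$ is nonincreasing in $i$.
For $t=1$ the condition is therefore $R_i\le h_i$, with $h_i$ nondecreasing.

Omitting the $t$th acceptance of a rule loses at most $\max_{l>i}X_l$. Hence, for
$i\ge m/2$, we have $v_i^t-v_i^{t-1}\le\E\max_{l>i}X_l\le\mu_{i,1}$, where an empty
maximum is $0$.
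\end{proof}

\begin{lemma}
\label{lem:fallback}
For every $t\ge1$, $0<u<1$ and $\varepsilon>0$ there is $M_0$ such that the following
holds for large $n$. Let $T$ be a rank-based rule with $t$ units that accepts only
records, and only after a position $s\le um$. Let $P_1$ be its probability of accepting
overall rank $1$. Then some rank-based rule $\tilde T$ with $t$ units accepts only after
$s$ and satisfies, for every $F$ and $M_0\le M\le m$,
\[
  \Rew(\tilde T)\ge P_1(y_1-y_M)+t\,y_M-\varepsilon y_1.
\]
\end{lemma}

\begin{proof}
Fix $0<\gamma<\min\{1-u,\,1/2,\,\varepsilon/(2t+3)\}$. On the positions in
$(\gamma m,(1-\gamma)m]$, let $\tilde T$ accept what $T$ would accept. It accepts nothing
earlier. Afterwards it accepts every value of relative rank at most $C$ while units
remain, where $C$ is a constant chosen below. For large $n$ it accepts overall rank $1$
with probability at least $P_1-3\gamma$.

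The number of positions after $(1-\gamma)m$ with $R_i\le C$ is a sum of independent
indicators, with total mean at least $\gamma C$ for large $n$. By Chebyshev's inequality
we can choose $C$ so that all $t$ units are spent with probability at least $1-\gamma$.

Given $R_1,\ldots,R_i$, the overall rank of $X_i$ has mean $R_i(m+1)/(i+1)$. For an
accepted value this is at most $C/\gamma$. Take $M_0\ge C/\gamma^2$. By Markov's
inequality, the expected number of accepted values of overall rank above $M$ is at most
$t\gamma$. The expected number of overall rank at most $M$ is thus at least
$t(1-2\gamma)$. By \eqref{eq:linear},
\[
  \Rew(\tilde T)\ge(P_1-3\gamma)(y_1-y_M)+t(1-2\gamma)\,y_M,
\]
and the claim follows from the choice of $\gamma$.
\end{proof}

\begin{lemma}
\label{lem:gaps}
Suppose $y_1=1$ and $J\le m-2$. Then $\Delta_{r'}\ge(\Delta_r/4)^{2^J}$ for all
$r,r'\in\{2,\ldots,J\}$.
\end{lemma}

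\begin{proof}
We have $Y_{r+1}\le x<Y_r$ exactly when $r$ values exceed $x$. Hence
\[
  \Delta_r=\binom mr\int_0^\infty(1-F(x))^rF(x)^{m-r}\,dx .
\]
For $2\le r\le m-2$, Cauchy--Schwarz gives
\[
  \Delta_r^2\le\frac{(r+1)(m-r+1)}{r(m-r)}\,\Delta_{r-1}\Delta_{r+1}
  \le4\,\Delta_{r-1}\Delta_{r+1}.
\]
Every gap is at most $y_1=1$, so $\Delta_{r\pm1}/4\ge(\Delta_r/4)^2$. Iterating from $r$
to $r'$ takes fewer than $J$ steps.
\end{proof}

\end{document}
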